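# On Spectral Clustering for Singular Stochastic Block Models: A Threshold at Rank 2 log K

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard spectral method for a stochastic block model with $K$ communities applies k-means to $K$ unweighted leading eigenvectors of the adjacency matrix. Its guarantees require the connectivity matrix to have full rank. We ask what the method does when the rank is $r<K$, so that $K-r$ of its eigenvectors are noise and each counts as much as an informative one. We show that consistency is governed by how crowded the communities are in the population embedding, and we give a sufficient condition and a nearly matching necessary one. For equally large communities, the smallest rank at which the method can be consistent is $(2+o(1))\log K$. For randomly positioned communities, the limiting misclustering rate drops from nearly one to zero at this rank.

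## 1 Introduction

Communities in a network often arise from a few underlying traits. Students may be grouped by school and by year, for example, with each trait contributing separately to the chance of a friendship. A stochastic block model (SBM) for such a network has many communities and a connectivity matrix of much smaller rank.

The spectral algorithm of [1, 14] takes only the number of communities $K$ as input. It computes $K$ leading eigenvectors and clusters their rows. Its analysis measures community separation by $\lambda_n$, the smallest absolute eigenvalue of the rescaled connectivity matrix, and the error bound is proportional to $\lambda_n^{-2}$. In [1] this measure is acknowledged to be indirect. Indeed, it can vanish while all communities remain clearly distinct.

We ask whether the algorithm itself needs $\lambda_n>0$. At rank $r<K$, the informative eigenvectors carry only a fraction $r/K$ of the squared norm of the embedding, however large the network is. One might therefore expect failure. We show that the algorithm can succeed even when this fraction is about $2\log K/K$, and that for communities of comparable sizes it cannot succeed below that.

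**Contribution of this paper.**

1. We replace the eigenvalue condition by a crowding condition and prove a converse (Theorem 2). Neither depends on how many noise eigenvectors are used, provided there is at least one.
2. We show that $2\log K$ is the critical rank. The lower bound holds for every positive connectivity matrix, and random models attain it with an all-or-nothing transition (Theorem 8).
3. For additive models with $M$ attributes of $q$ levels each, we find a threshold at $\log M\sim q$ (Theorem 9).

**Related work.** Guarantees for $K$ unweighted eigenvectors assume full rank [1, 14, 15, 16]. Guarantees that avoid this assumption weight the eigenvectors by their eigenvalues or by the square roots of these [9, 19, 20]. The weights make the surplus coordinates negligible, so our question does not arise there. The closest recent work is by Taing and Levin [17]. They prove delocalization of surplus eigenvectors under homogeneous noise, deduce estimation rates for the weighted embedding, and leave the binary case as a conjecture. We know of no earlier condition for consistency of the unweighted algorithm at deficient rank.

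We need the limiting distribution of the surplus eigenvectors. Asymptotic normality of edge eigenvectors is known for generalized Wigner matrices [13] and Erdős–Rényi graphs [10], and bulk delocalization is known for sparse block models [7]. We prove the version needed here using the resolvent method of [8], the norm bounds of [5], and Lindeberg's method for soft maxima [6]. The idea that approximate eigenvectors already have Gaussian empirical distributions appears in [4]. Our optimality certificate for k-means has the form of the facility location dual [3, 12].

## 2 Stochastic block model and spectral clustering

The $n$ nodes form blocks $G_1,\dots,G_K$ of sizes $n_1,\dots,n_K$. Let $g(i)$ be the block of node $i$, let $\Psi$ be the $n\times K$ membership matrix, and put $P=\Psi B\Psi^T$. The adjacency matrix $A$ is symmetric with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$.

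Fix $K\ge2$ and a symmetric matrix $B_0$ of rank $r$, with positive entries and distinct rows. Throughout, as $n\to\infty$,

$$
\frac{n_k}{n}\to\pi_k>0,\qquad B=\alpha_n\big(B_0+o(d^{-1/2})\big),\qquad d:=n\alpha_n\ge(\log n)^{30},\qquad \alpha_n\to\alpha<\frac1{\max B_0}. \tag{1}
$$

Sparse networks have $\alpha=0$. The error term in (1) allows $B$ to have full rank with $\lambda_n=o(d^{-1/2})$.

**Additional notation.** We write $\|\cdot\|$ for Euclidean and operator norms and $\mathcal W_2$ for the quadratic Wasserstein distance. Products and quotients of vectors in $\mathbb C^K$ are entrywise, and $\langle u\rangle=\sum_k\pi_ku_k$. Logarithms are natural.

> **Algorithm 1: Unweighted spectral clustering**
>
> 1. Let the columns of $\hat U$ be orthonormal eigenvectors of $A$ for its $r+s$ eigenvalues of largest absolute value.
> 2. Return any $(1+\epsilon_n)$-approximate k-means partition of the rows of $\hat U$ into $K$ clusters.

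Here $s\ge1$ is fixed and $\epsilon_n\to0$. The algorithm needs only the sum $r+s$, and the choice in [1] is $r+s=K$. For fixed $K$ and dimension, even exact k-means takes polynomial time [11].

## 3 Analysis

Choose a $K\times r$ matrix $X$ whose columns span the range of $B_0$ and whose rows $x_1,\dots,x_K$ satisfy $\sum_k\pi_kx_kx_k^T=I_r$. These *positions* are distinct, and they are unique up to a common orthogonal transformation.

Each block also has a *noise level* $\tau_k$. Put $S_{k\ell}=B_0(k,\ell)(1-\alpha B_0(k,\ell))$ and $(Su)_k=\sum_\ell S_{k\ell}\pi_\ell u_\ell$. The system

$$
\frac1m+Sm=\lambda_*\mathbf 1,\qquad \tau^2=m^2\,S\tau^2,\qquad\langle\tau^2\rangle=1 \tag{2}
$$

has a unique positive solution $(\lambda_*,m,\tau)$, as we check in the Supplementary Material. If $S\mathbf1$ is constant, then all $\tau_k=1$. Define

$$
w_k=\pi_k\tau_k^2,\qquad \kappa=\frac{\pi_{\max}\tau_{\max}^2}{\pi_{\min}\tau_{\min}^2},\qquad\rho_k(c)=\frac{\|x_k-c\|}{\tau_k}.
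$$

The *crowding* of the model is

$$
\Xi(a)=\sup_{c\in\mathbb R^r}\Big\{\sum_ke^{-a\rho_k(c)^2/2}-\max_ke^{-a\rho_k(c)^2/2}\Big\},\qquad a>0.
$$

It is a Gaussian-weighted count of the blocks near a point, omitting the nearest one.

### 3.1 Consistency of clustering

**Definition 1.** Let $\mathrm{Err}_n$ be the fraction of misclustered nodes, minimized over relabelings. The algorithm is *consistent* if $\mathrm{Err}_n\to0$ in probability. It *fails* if $\Pr(\mathrm{Err}_n\ge c)\to1$ for some $c>0$.

Under (1), consistency is equivalent to the blockwise consistency of [1].

**Theorem 2 (Crowding criterion).** *There is an absolute constant $C$ such that, for every $s\ge1$:*

*(a) If $\Xi(1)\le e^{-2\kappa}$, then Algorithm 1 is consistent.*

*(b) If $\Xi(1+\eta)>C\kappa^2\eta^{-3}$ for some $\eta\in(0,1]$, then Algorithm 1 fails.*

**Remark 3.** The two conditions meet for well separated positions. Let $\delta=\min_{k\ne\ell}\|x_k-x_\ell\|/(\tau_k+\tau_\ell)$. Every $\rho_k(c)$ other than the smallest is at least $\delta$, so $\Xi(a+\eta)\le e^{-\eta\delta^2/2}\Xi(a)$. Put $a_*=\inf\{a:\Xi(a)\le1\}$, and consider a sequence of models with $\kappa$ bounded and $\delta\to\infty$. The algorithm is eventually consistent if $\limsup a_*<1$, and it eventually fails if $\liminf a_*>1$.

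The proof has three steps, with details in the Supplementary Material. The first identifies the limit of the embedding. Let $\sigma\sim\pi$ and $Z\sim N(0,I_s)$ be independent, and set

$$
Y=(x_\sigma,\ \tau_\sigma Z)\in\mathbb R^{r+s}.
$$

**Lemma 4 (Limit of the embedding).** *There are orthogonal matrices $O_n$ such that the empirical law of $\big(g(i),\sqrt n\,(\hat UO_n)_{i\cdot}\big)$ converges to the law of $(\sigma,Y)$ in $\mathcal W_2$, in probability.*

The second step passes k-means to the limit. A *labeling* is a random variable $J\in[K]$ defined jointly with $(\sigma,Y)$. Its cost is $\mathbb E\|Y-\mathbb E[Y\mid J]\|^2$. Its error is $\Pr(J\ne\sigma)$, minimized over relabelings.

**Lemma 5 (Limit of the error).** *The errors of minimum-cost labelings attain a minimum $e_-$ and a maximum $e_+$, and*
$$e_--o_P(1)\le\mathrm{Err}_n\le e_++o_P(1).$$

The third step decides whether $\sigma$ has minimum cost.

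**Lemma 6 (Optimality of the true labeling).** *If $\Xi(1)\le e^{-2\kappa}$, then every minimum-cost labeling equals $\sigma$ up to relabeling.*

**Lemma 7 (Moving one center).** *For $c\in\mathbb R^r$, $R\ge1$ and $t>0$, let*
$$T=\{k:\ \rho_k(c)\le R,\ \ t/(R+1)\le\tau_k\le t/R\}.$$
*If $\sigma$ has minimum cost, then*
$$
\sum_{k\in T}w_k\le 140\,R\,e^{R^2/2}\min_{k\ne\ell}\pi_k\|x_k-x_\ell\|^2 .
$$

Lemma 7 describes how the algorithm fails. A center placed far out along a noise axis collects the Gaussian tails of many blocks at once. In units of block mass, it gains about $e^{-R^2/2}/R$ from each block within distance $R$. Freeing that center by merging two such blocks costs only $O(R^2)$.

### 3.2 Application to low-rank models

In this section $r<K$ and the algorithm uses $K$ eigenvectors. Statements about large $K$ concern the limit $n\to\infty$ of each fixed model.

#### 3.2.1 The smallest possible rank

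In the *spherical model* we take $\pi_k=1/K$ and $\alpha=0$. We draw $\xi_1,\dots,\xi_K$ independently and uniformly from the sphere of radius $\sqrt p$ in $\mathbb R^p$, where $2\le p\le K-2$, and set

$$B_0(k,\ell)=1+\frac{\xi_k^T\xi_\ell}{2p}.$$

The rank is $r=p+1$ almost surely.

**Theorem 8 (Rank threshold).**

*(a) There is an absolute constant $C$ such that Algorithm 1 fails for every model with*
$$K>C\,r^3e^{r/2}\log(1/\pi_{\min}).$$

*(b) In the spherical model, let $K\to\infty$ with $r/\log K\to\theta\in(0,\infty]$, and fix $\delta>0$. With probability tending to one over the $\xi_k$:*

- *if $\theta>2$, then Algorithm 1 is consistent;*
- *if $\theta<2$, then $\lim_{n\to\infty}\Pr(\mathrm{Err}_n\ge1-\delta)=1$.*

For equal block sizes, part (a) excludes every rank below $2\log K-O(\log\log K)$. Part (b) shows that the constant 2 cannot be improved.

#### 3.2.2 Additive models

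Index $K=q^M$ equal blocks by $k\in[q]^M$, where $M\ge2$, and let

$$B_0(k,\ell)=\gamma_0+\sum_{i=1}^M\gamma_i\mathbf 1\{k_i=\ell_i\},\qquad\gamma_0,\dots,\gamma_M>0.$$

The rank is $1+M(q-1)$.

**Theorem 9.** *Fix $\eta\in(0,1)$ and let $q$ be sufficiently large in terms of $\eta$. Algorithm 1 is consistent if $M\le e^{(1-\eta)q}$, and it fails if $M\ge e^{(1+\eta)q}$.*

Here $r/\log K$ is about $q/\log q$, so a large rank alone does not ensure consistency.

## 4 Discussion

Unweighted spectral clustering tolerates exponentially many communities per informative eigenvector. What it needs, roughly, is that a ball of normalized radius $R$ contain fewer than $e^{R^2/2}$ positions.

Our results have three limitations. First, we let $n\to\infty$ before $K\to\infty$, and we give no rate for joint growth. Second, the exponent 30 in (1) comes from a crude comparison estimate, and degrees of order $\log n$ are not covered. Third, we need $\epsilon_n\to0$. This last requirement is unavoidable for consistency: the optimal k-means cost stays bounded away from zero, so a fixed approximation factor permits a fixed fraction of errors.

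## References

[1] Anonymous. On spectral clustering for sparse stochastic block models. Manuscript.

[2] O. Ajanki, L. Erdős, and T. Krüger. Singularities of solutions to quadratic vector equations on the complex upper half-plane. *Comm. Pure Appl. Math.*, 70, 2017.

[3] P. Awasthi, A. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, and R. Ward. Relax, no need to round: integrality of clustering formulations. *ITCS*, 2015.

[4] Á. Backhausz and B. Szegedy. On the almost eigenvectors of random regular graphs. *Ann. Probab.*, 47, 2019.

[5] A. Bandeira, M. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 234, 2023.

[6] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213.

[7] I. Dumitriu and Y. Zhu. Sparse general Wigner-type matrices: local law and eigenvector delocalization. arXiv:1808.07611.

[8] L. Erdős, A. Knowles, H.-T. Yau, and J. Yin. Spectral statistics of Erdős–Rényi graphs I: local semicircle law. *Ann. Probab.*, 41, 2013.

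[9] D. Fishkind, D. Sussman, M. Tang, J. Vogelstein, and C. Priebe. Consistent adjacency-spectral partitioning for the stochastic block model when the model parameters are unknown. *SIAM J. Matrix Anal. Appl.*, 34, 2013.

[10] Y. He, J. Huang, and C. Wang. Extremal eigenvectors of sparse random matrices. arXiv:2501.16444.

[11] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *SoCG*, 1994.

[12] K. Jain and V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48, 2001.

[13] A. Knowles and J. Yin. Eigenvector distribution of Wigner matrices. *Probab. Theory Related Fields*, 155, 2013.

[14] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 43, 2015.

[15] K. Rohe, S. Chatterjee, and B. Yu. Spectral clustering and the high-dimensional stochastic blockmodel. *Ann. Statist.*, 39, 2011.

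[16] L. Su, W. Wang, and Y. Zhang. Strong consistency of spectral clustering for stochastic block models. arXiv:1710.06191.

[17] R. Taing and K. Levin. On the effect of misspecifying the embedding dimension in low-rank network models. *ICML*, 2026. arXiv:2601.06014.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] A. Y. Zhang. Fundamental limits of spectral clustering in stochastic block models. arXiv:2301.09289.

[20] Z. Zhou and A. Amini. Analysis of spectral clustering algorithms for community detection: the general bipartite setting. *JMLR*, 20, 2019.

# Supplementary Material

## The noise levels

We use the following facts from [2, Proposition 2.1, Theorem 2.6, Corollary 2.7], with the sign of the solution reversed. For $\operatorname{Im}z>0$, the equation

$$1/\mu+S\mu=z\mathbf 1 \tag{3}$$

has a unique solution $m(z)$ with negative imaginary parts. It extends continuously to the real line. Moreover $m_k(z)=\int(z-x)^{-1}\nu_k(dx)$, where the $\nu_k$ are probability measures with densities and a common compact support. They are symmetric by uniqueness. Let $\lambda_*$ be the right endpoint of the support, and put $\nu=\sum_k\pi_k\nu_k$.

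**Existence in (2).** For $E\ge\lambda_*$ we have $m(E)>0$. The operator $F_Eu=m(E)\,S(m(E)u)$ has positive entries and is self-adjoint in $L^2(\pi)$. For $E>\lambda_*$, differentiating (3) gives $(I-F_E)(-m'/m)=m$. Since $-m'/m$ and $m$ are positive, the Perron root of $F_E$ is below one.

At $E=\lambda_*$ the root equals one. Otherwise the implicit function theorem would make $m(\cdot)$ real on a real neighborhood of $\lambda_*$, and the densities would vanish there. Write $m=m(\lambda_*)$ and $F=F_{\lambda_*}$. Choose the Perron vector $f$ of $F$ with $\langle mf\rangle=1$. Then $\tau^2=mf$ solves (2).

**Uniqueness.** For any positive solution $(\lambda,m,\tau)$ of (2) and any $u>0$,

$$\langle\tau^2(1/u+Su)\rangle=\langle\tau^2(1/u+u/m^2)\rangle\ge2\langle\tau^2/m\rangle=\lambda,$$

with equality only at $u=m$. Hence two solutions share $\lambda$ and $m$. They share $\tau$ by the Perron–Frobenius theorem.

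**Isolation.** For real $E$ with $|E|\ge\lambda_*$, the vector $m(E)$ is isolated among the complex solutions of (3) at $z=E$. By symmetry, take $E>0$. For $E>\lambda_*$ the claim follows because $I-F_E$ is invertible.

At $E=\lambda_*$, a nearby solution $m(1+h)$ satisfies $(I-F)h=h^2/(1+h)$. Thus $h=af+O(\|h\|^2)$ for a scalar $a$. Pairing the equation with $f$ gives $a^2\langle f^3\rangle=O(\|h\|^3)$. For small $h$ this forces $h=0$.

## Technical proofs

### Proof of Theorem 2

Part (a) follows from Lemmas 5 and 6.

If $\sigma$ does not have minimum cost, then $e_->0$ and the algorithm fails by Lemma 5. For part (b) it therefore suffices to bound $\Xi(1+\eta)$ when $\sigma$ has minimum cost.

Fix $c$ and let $N(R)=\#\{k:\rho_k(c)\le R\}$. Suppose $R\ge1$ and $N(R)\ge2$. The minimum in Lemma 7 is then at most $4R^2\pi_{\max}\tau_{\max}^2$. Since $1+1/R\ge2^{1/R}$, the range $[\tau_{\min},\tau_{\max}]$ is covered by at most $1+R\log_2\sqrt\kappa\le\kappa R$ intervals of the form $[t/(R+1),t/R]$. Lemma 7 gives

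$$N(R)\le560\,\kappa^2R^4e^{R^2/2}\qquad(R\ge1).$$

This bound is trivial when $N(R)\le1$. Using $N(R)\le N(1)$ for $R<1$, we obtain

$$\sum_ke^{-(1+\eta)\rho_k(c)^2/2}=\int_0^\infty(1+\eta)R\,N(R)\,e^{-(1+\eta)R^2/2}\,dR\le C\kappa^2\eta^{-3}.\qquad\square$$

### Proof of Theorem 8

**Part (a).** Suppose $\sigma$ has minimum cost. Take $c=0$ and $R^2=r+1$. Since $\sum_kw_k=1$ and $\sum_kw_k\rho_k(0)^2=r$, the blocks with $\rho_k(0)\le R$ have total weight at least $1/(r+1)$.

The blocks with $\tau_k^2<1/(2r+2)$ have total weight at most $1/(2r+2)$. Also $\tau_k^2\le1/\pi_{\min}$ and $r\le K\le1/\pi_{\min}$. So the remaining noise levels are covered by $O(R\log(1/\pi_{\min}))$ intervals of the form $[t/(R+1),t/R]$. One of the resulting sets $T$ satisfies

$$\sum_{k\in T}w_k\ge\frac{c_1}{r^{3/2}\log(1/\pi_{\min})}$$

for an absolute constant $c_1>0$.

Let $x_\ell$ be a position of smallest norm. Some $k\ne\ell$ has $\pi_k\|x_k\|^2\le r/(K-1)$, and then $\pi_k\|x_k-x_\ell\|^2\le4r/(K-1)$. Lemma 7 now gives $K\le Cr^3e^{r/2}\log(1/\pi_{\min})$.

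**Part (b), positions and noise levels.** All assertions below hold with probability tending to one over the $\xi_k$. The sub-Gaussian covariance bound [18, Theorem 4.6.1] gives

$$\Big\|K^{-1}\sum_k\xi_k\xi_k^T-I\Big\|\le C\sqrt{p/K}.$$

Let $\bar\xi$ and $\Sigma$ be the sample mean and covariance. After dropping a constant coordinate, which affects no costs, we have $x_k=\Sigma^{-1/2}(\xi_k-\bar\xi)$.

By Cauchy–Schwarz, $Su=\langle u\rangle+O(p^{-1/2}\langle u^2\rangle^{1/2})$ entrywise. Since $1/2\le S\tau^2\le3/2$, system (2) gives $\langle m^2\rangle\le2$. Hence $1/m_k=\lambda_*-\langle m\rangle+o(1)$ uniformly in $k$. Some $m_k$ is at most $\sqrt2$, so $m$ is bounded and $m_k/m_\ell\to1$ uniformly.

It follows that $\tau^2$ is bounded, so $S\tau^2=1+o(1)$. Therefore $\tau_k\to1$ uniformly and $\kappa\to1$.

**A uniform count.** Fix $a\in(0,1)$ and put $h_k(c)=e^{-a\|\xi_k-c\|^2/2}$. Define

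$$E_j=\sup_c\sum_{k_1,\dots,k_j\text{ distinct}}h_{k_1}(c)\cdots h_{k_j}(c).$$

We have $\sum_{i\le j}\|\xi_i-c\|^2\ge jp-\|\sum_{i\le j}\xi_i\|^2/j$. Also $\mathbb Ee^{v^T\xi_1}\le e^{\|v\|^2/2}$ for every $v$. Integrating over a Gaussian $v$ gives $\mathbb E\exp(a\|\sum_{i\le j}\xi_i\|^2/(2j))\le(1-a)^{-p/2}$. Thus

$$\mathbb EE_j\le(Ke^{-ap/2})^j(1-a)^{-p/2}.$$

Let $h_{(2)}$ be the second largest of the $h_k$. Choosing indices one at a time, and avoiding the largest term, shows that $E_j\ge(\sum_kh_k-\max_kh_k-jh_{(2)})_+^j$. Given $\gamma>0$, take $j$ to be a large constant. Markov's inequality then gives, for all $c$ simultaneously,

$$\sum_kh_k(c)-\max_kh_k(c)\le j\,h_{(2)}(c)+Ke^{-(a-\gamma)p/2}. \tag{4}$$

**The case $\theta>2$.** The spherical cap bound gives $\Pr(\|\xi_1-\xi_2\|\le\sqrt p/10)\le10^{1-p}$. Since $K^2\le e^p$, all pairwise distances exceed $\sqrt p/10$. Hence $\sup_ch_{(2)}(c)\to0$.

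With $c'=\bar\xi+\Sigma^{1/2}c$, we have $\rho_k(c)^2\ge a\|\xi_k-c'\|^2$. This holds for any fixed $a<1$ if $\theta<\infty$, and for a small absolute constant $a$ if $\theta=\infty$. In either case we can choose $a$ and $\gamma$ with $(a-\gamma)\theta>2$. A sum minus its largest term is nondecreasing in each term, so (4) gives $\Xi(1)\to0$. Theorem 2(a) applies.

**The case $\theta<2$.** Now $\|x_k\|^2=(1+o(1))p$ uniformly. For a center $\zeta=(c,y)$, define

$$Q_\zeta=\|Y\|^2-\|Y-\zeta\|^2=\|x_\sigma\|^2-\|x_\sigma-c\|^2+2\tau_\sigma y^TZ-\|y\|^2 .$$

Let $J$ be a minimum-cost labeling with centers $\zeta_j=(c_j,y_j)$, and put $Q=Q_{\zeta_J}$. Compare it with the $s=K-r$ centers $(0,\sqrt{2\log s}\,e_i)$. Since $\mathbb E\max_iZ_i\sim\sqrt{2\log s}$,

$$\mathbb EQ\ge(2-o(1))\log K. \tag{5}$$

Fix a small $\gamma>0$ and put $b=1-\gamma$. Eventually $b\tau_k^2\le1$ and $b\|x_k\|^2\le p$ for all $k$. Integrate over $Z$ and apply (4) with $a=1-2\gamma$. For every $\zeta$,

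$$\mathbb Ee^{bQ_\zeta/2}\le\frac{e^{p/2}}K\big(1+j+Ke^{-(1-3\gamma)p/2}\big)\le K^{3\gamma}.$$

Summing over the centers gives $\mathbb Ee^{bQ/2}\le K^{1+3\gamma}$. Let $\varepsilon=\Pr(J\ne\sigma)$, under any relabeling. By Jensen's inequality,

$$\mathbb E[Q;\,J\ne\sigma]\le\frac{2\varepsilon(1+3\gamma)}{1-\gamma}\log K+O(1).$$

On $\{J=\sigma\}$ we have $Q\le\|x_\sigma\|^2+\tau_\sigma^2(Z^Ty_\sigma)^2/\|y_\sigma\|^2$, where the last term is zero if $y_\sigma=0$. Thus $\mathbb E[Q;\,J=\sigma]\le(1-\varepsilon)(1+o(1))p+1$.

Comparing these bounds with (5) gives $(1-\varepsilon)(2-\theta)\le O(\gamma)+o(1)$. So $e_-\to1$, and Lemma 5 finishes the proof. $\square$

### Proof of Theorem 9

By symmetry $S\mathbf1$ is constant, so $\tau_k=\kappa=1$. The positions are isometric to $x_k=\sqrt q\,(e_{k_1},\dots,e_{k_M})$. Each has $M(q-1)$ neighbors at squared distance $2q$. If $M\ge e^{(1+\eta)q}$, then $\Xi(1+\eta/2)\ge e^{\eta q/2}$, and Theorem 2(b) applies.

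Suppose $M\le e^{(1-\eta)q}$. For $c=(c_1,\dots,c_M)$, let $t_i=\min_u\|\sqrt q\,e_u-c_i\|$. The other $q-1$ points $\sqrt q\,e_u$ lie at distance at least $\max(t_i,\sqrt{2q}-t_i)$ from $c_i$. Hence

$$\sum_ue^{-\|\sqrt qe_u-c_i\|^2/2}=e^{-t_i^2/2}(1+R_i),\qquad R_i\le q\min\big(1,e^{-q+\sqrt{2q}\,t_i}\big).$$

Put $a_q=qe^{-q+\sqrt{2q}}$ and $b_q=\max\{2qe^{-q/2},\,16q^{-1}\log(1+q)\}$. Considering separately $t_i\le1$, $1<t_i\le\sqrt{q/8}$ and $t_i>\sqrt{q/8}$ gives $\log(1+R_i)\le a_q+b_qt_i^2/2$. The sum defining $\Xi$ factorizes over $i$, so

$$\Xi(1)\le\sup_{t\ge0}e^{-t}\big(e^{Ma_q+b_qt}-1\big).$$

This tends to zero because $Ma_q\to0$ and $b_q\to0$. Theorem 2(a) applies. $\square$

### Proof of Lemma 4

Constants in this proof may depend on the model and on $s$. Put

$$H=A/\sqrt d,\qquad \bar P=P/\sqrt d,\qquad W=H-\mathbb EH,\qquad L=(\log n)^{4.5}.$$

By [14, Theorem 5.2], $\|H-\bar P\|\le C_0$ with probability tending to one.

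By (1), $\bar P$ is within $o(1)$ in norm of $\bar P_0=\alpha_n\Psi B_0\Psi^T/\sqrt d$. The $r$ nonzero eigenvalues of $\bar P_0$ have absolute value at least $c\sqrt d$. By the Davis–Kahan theorem, the first $r$ columns of $\hat U$ are, after an orthogonal transformation, within $o_P(1)$ of $\Psi X/\sqrt n$ in Frobenius norm.

It remains to study the other $s$ columns $\hat V$. Their eigenvalues for $H$ are at most $C_0+1$ in absolute value. For $y\in\mathbb R^n$, let

$$\Delta(y)=\max_k\mathcal W_2\Big(n_k^{-1}\sum_{i\in G_k}\delta_{\sqrt ny_i},\ N(0,\tau_k^2)\Big).$$

This function is $C$-Lipschitz. By the Cramér–Wold theorem and convergence of second moments, it suffices to prove

$$\sup_{\|a\|=1}\Delta(\hat Va)\to0\quad\text{in probability}. \tag{6}$$

**Step 1: an approximate resolvent equation.** Let $\mathcal R=(z-H)^{-1}$, where $z=E+i\eta$, $|E|\le C_0+1$ and $L/n\le\eta\le1$. Let $\mu_k$ be the average of $\mathcal R_{ii}$ over $G_k$. Fix a constant $\Gamma$. We claim that, with probability tending to one and uniformly in $z$, the bounds

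$$\max_{i,j}|\mathcal R_{ij}|\le\Gamma,\qquad\min_i|\mathcal R_{ii}|\ge1/\Gamma \tag{7}$$

imply

$$\max_{i\ne j}|\mathcal R_{ij}|=o(1),\qquad\max_i\big|1/\mathcal R_{ii}+(S\mu)_{g(i)}-z\big|=o(1). \tag{8}$$

Fix $i$. Let $H'$ and $\bar P'$ be the minors without row and column $i$, and put $\mathcal R'=(z-H')^{-1}$. Write the $i$th column of $H$, without its $i$th entry, as $h=u+\bar h$, where $\bar h=\mathbb Eh$. The Schur complement formulas are

$$\frac1{\mathcal R_{ii}}=z-h^T\mathcal R'h,\qquad\mathcal R_{ij}=\mathcal R_{ii}(\mathcal R'h)_j,\qquad\mathcal R'_{jl}=\mathcal R_{jl}-\frac{\mathcal R_{ji}\mathcal R_{il}}{\mathcal R_{ii}}.$$

Under (7), the entries of $\mathcal R'$ are bounded, and $\sum_l|\mathcal R'_{jl}|^2=|\operatorname{Im}\mathcal R'_{jj}|/\eta\le C/\eta$.

To handle the mean, let $a$ be the uniform probability vector on $G_{g(i)}\setminus\{i\}$. Then $\bar h=\bar P'a$. So $\mathcal R'\bar h=-a+\mathcal R'y$, where $y=(z-H'+\bar P')a$ has norm $O(n^{-1/2})$. Consequently

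$$\|\mathcal R'\bar h\|_\infty\le\frac C{\sqrt L},\qquad\frac{\|\mathcal R'\bar h\|}{\sqrt n}\le\frac CL,\qquad\bar h^T\mathcal R'\bar h=-\bar h^Ta+(\mathcal R'\bar h)^Ty=o(1).$$

The entries of $u$ are independent, centered and independent of $H'$. They satisfy $\mathbb E|u_j|^p\le C/(nd^{p/2-1})$ for $p\ge2$. For such vectors, [8, Lemma 3.8] with $\xi=1.1$ gives, for any deterministic vector $b$ and matrix $D$,

$$|b^Tu|\le C(\log n)^{2.2}\Big(\frac{\|b\|_\infty}{\sqrt d}+\frac{\|b\|}{\sqrt n}\Big),$$

$$\Big|u^TDu-\sum_jD_{jj}\mathbb Eu_j^2\Big|\le C(\log n)^{2.2}\Big(\frac{\max|D_{jl}|}{\sqrt d}+\frac{\|D\|_F}n\Big),$$

except with probability $e^{-c(\log n)^{1.1}}$.

Apply these bounds conditionally on $H'$, with $D=\mathcal R'$ and with $b$ equal to $\mathcal R'\bar h$ or a row of $\mathcal R'$. Take a union bound over all indices and over a grid of mesh $n^{-10}$ in $z$. Lipschitz continuity covers the other values of $z$. Under (7), each error is $O((\log n)^{2.2}/\sqrt L)=o(1)$.

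The Schur formulas now give $\mathcal R_{ij}=o(1)$, then $\mathcal R'_{jj}=\mathcal R_{jj}+o(1)$, and finally (8).

**Step 2: the surplus eigenvectors are delocalized near-maximizers.** Put

$$\Lambda(z)=\max_{i,j}|\mathcal R_{ij}-\delta_{ij}m_{g(i)}(z)|.$$

On our domain, each $|m_k(z)|$ is bounded above and away from zero. Choose $\Lambda_0>0$ and $\Gamma$ so that $\Lambda\le\Lambda_0$ implies (7). After enlarging $\Gamma$, (7) also holds at $\eta=1$, because Jensen's inequality gives $|\mathcal R_{ii}|\ge\|(z-H)e_i\|^{-2}\ge c$ there.

We now argue deterministically along any sequence of realizations in the event of Step 1. Suppose $z_n\to z$ and (7) holds at $z_n$. By (8), along a subsequence, $\mu(z_n)$ tends to a solution $\mu$ of (3), and $\Lambda(z_n)\to\|\mu-m(z)\|_\infty$. If $\operatorname{Im}z>0$, then $\mu=m(z)$ by uniqueness.

Taking $\eta=1$ shows that the spectral distribution of $H$ tends to $\nu$. Let $E_n$ be the eigenvalue of a column $v$ of $\hat V$. Every subsequential limit $E$ of $E_n$ then satisfies $|E|\ge\lambda_*$.

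Along such a subsequence, choose $\Lambda_1\in(0,\Lambda_0)$ smaller than the isolation radius of $m(E)$. Suppose that $\Lambda(E_n+iL/n)>\Lambda_1$ infinitely often. Since $\Lambda(E_n+i)\to0$, there are $\eta_n$ with $\Lambda(E_n+i\eta_n)=\Lambda_1$. Passing to a limit gives a solution $\mu$ at distance $\Lambda_1$ from $m(E+i\eta)$. This contradicts the preceding uniqueness statement if $\eta>0$, and isolation if $\eta=0$.

Hence (7) holds at $E_n+iL/n$ for all large $n$. The spectral theorem gives

$$v_i^2\le (L/n)\,|\operatorname{Im}\mathcal R_{ii}|\le\Gamma L/n. \tag{9}$$

Also $\|\bar P_0v\|=O(1)$, so $|v^T\bar P_0v|\le\|\bar P_0v\|^2/(c\sqrt d)=o(1)$. Therefore

$$|v^TWv|\ge\lambda_*-o_P(1). \tag{10}$$

**Step 3: near-maximizers for Gaussian noise.** Let $W^G$ be symmetric, with independent centered Gaussian entries of variance $(1+\delta_{ij})S_{g(i)g(j)}/n$. Its spectral distribution tends to $\nu$ in probability [2, Section 3.1].

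For a deterministic sequence $\delta_n\to0$, let $\mathcal E$ be the span of its eigenvectors with $|\lambda|\ge\lambda_*-\delta_n$. Then $\dim\mathcal E=o_P(n)$. We show that

$$\sup_{y\in\mathcal E,\ \|y\|=1}\Delta(y)=o_P(1). \tag{11}$$

We use the following consequence of [5, Corollary 2.2 and Lemma 2.4], the latter being Lehner's formula. Let $\mathcal X$ be a centered symmetric Gaussian matrix of order $2n$. Suppose $\|\mathbb E\mathcal X^2\|=O(1)$ and the covariance matrix of its entries has norm $O(1/n)$. Then

$$\|\mathcal X\|\le\inf_{\Theta\succ0}\lambda_{\max}(\Theta^{-1}+\mathbb E\mathcal X\Theta\mathcal X)+o_P(1).$$

Identify positive vectors $D,u,u'\in\mathbb R^K$ with block-constant diagonal matrices. Take

$$\mathcal X=\begin{pmatrix}0&DW^G\\W^GD&0\end{pmatrix},\qquad\Theta=\operatorname{diag}(D^{-2}u,\ u').$$

This gives

$$\|DW^G\|\le\max\big\{\|D^2(1/u+Su')\|_\infty,\ \|1/u'+Su\|_\infty\big\}+o_P(1). \tag{12}$$

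With $D=\mathbf 1$ and $u=u'=m$, we get $\|W^G\|\le\lambda_*+o_P(1)$.

Next let $h=e_k-w_k\mathbf1$. Then $\langle fmh\rangle=0$, and the kernel of $I-F^2$ is spanned by $f$. So $(I-F^2)a=\lambda_*mh$ has a solution $a$. For small $|t|$, take

$$D^2=1+th,\qquad u=m(1+ta),\qquad u'=m(1+tFa).$$

The terms linear in $t$ cancel in both vectors in (12). Thus $\|DW^G\|\le\lambda_*+Ct^2+o_P(1)$.

A unit vector $y\in\mathcal E$ equals $W^Gx$ for some $x$ with $\|x\|\le1/(\lambda_*-\delta_n)$. Hence, uniformly in $y$,

$$1+t\big(\|y_{G_k}\|^2-w_k\big)=\|Dy\|^2\le1+Ct^2+o_P(1).$$

Using both signs of $t$ and letting $t\to0$ shows that $\|y_{G_k}\|^2=w_k+o_P(1)$ uniformly.

Let $O$ be block diagonal with independent Haar orthogonal blocks, independent of $W^G$. Then $O\mathcal E$ has the same law as $\mathcal E$. For a fixed $y$ with $\|y_{G_k}\|^2=w_k+o(1)$ for all $k$, each block of $Oy$ is uniform on a sphere. So $\mathbb E\Delta(Oy)=o(1)$, and concentration on the sphere gives $\Pr(\Delta(Oy)>\varepsilon)\le Ce^{-c\varepsilon^2n}$ for large $n$.

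The unit sphere of $\mathcal E$ has an $\varepsilon$-net of size $e^{o_P(n)}$. A union bound conditional on $W^G$ proves (11).

**Step 4: comparison.** Fix $\varepsilon>0$. Let $\mathcal T$ be the set of $n\times s$ matrices $V$ with orthonormal columns $v_j$, such that $\max V_{ij}^2\le\Gamma L/n$ and $\Delta(Va)\ge\varepsilon$ for some unit vector $a$. By (9), we may assume that $\mathcal T$ is nonempty. Define

$$\Phi(W)=\sup_{V\in\mathcal T}\sum_{j=1}^s|v_j^TWv_j|.$$

Since $\|W^G\|\le\lambda_*+o_P(1)$, any $V$ achieving $s\lambda_*-o(1)$ for $W^G$ has all its columns within $o_P(1)$ of $\mathcal E$, provided $\delta_n\to0$ slowly enough. By (11) and a diagonal argument,

$$\lim_{\delta\downarrow0}\limsup_n\Pr\big(\Phi(W^G)\ge s\lambda_*-\delta\big)=0. \tag{13}$$

The same holds for the Gaussian matrix $\tilde W$ with exactly the variances of $W$, since the two can be coupled with $\|\tilde W-W^G\|=o_P(1)$.

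Take a Frobenius $\gamma$-net inside $\mathcal T$. Let $\mathcal N$ consist of the matrices $V\operatorname{diag}(\pm1,\dots,\pm1)V^T$ with $V$ in the net. Then $|\mathcal N|\le e^{C_\gamma n}$, and all entries of these matrices are $O(L/n)$. For a constant $b>0$, put

$$\Phi_b(W)=\frac1{bn}\log\sum_{N\in\mathcal N}e^{bn\operatorname{tr}(NW)}.$$

We have $|\Phi_b(W)-\Phi(W)|\le C\gamma\|W\|+C_\gamma/b$.

Let $\chi$ have three bounded derivatives. The third derivative of $\chi\circ\Phi_b$ in any one entry is $O(n^2(L/n)^3)$. The entries of $W$ and $\tilde W$ have matching first two moments, and their third absolute moments are $O(1/(n\sqrt d))$. Replacing the entries one at a time gives

$$\big|\mathbb E\chi(\Phi_b(W))-\mathbb E\chi(\Phi_b(\tilde W))\big|=O(L^3/\sqrt d)=o(1).$$

Both matrices have bounded norm with probability tending to one. Choosing $\gamma$ small, then $b$ large, and $\chi$ a smooth step function transfers (13) to $W$. By (9) and (10), $\Pr(\sup_a\Delta(\hat Va)\ge\varepsilon)\to0$. This proves (6). $\square$

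### Proof of Lemma 5

The cost of a labeling is

$$\mathbb E\|Y\|^2-\sum_j\frac{\|\mathbb E[Y;\,J=j]\|^2}{\Pr(J=j)}.$$

It is continuous under weak convergence of joint laws when $\|Y\|^2$ is uniformly integrable. Indeed, a term whose denominator tends to zero vanishes in the limit by Cauchy–Schwarz. The error is also continuous. The joint laws with a given marginal for $(\sigma,Y)$ form a compact set, so minimizers exist and $e_-$ and $e_+$ are attained.

Pass to a subsequence along which Lemma 4 holds almost surely. The square root of the optimal k-means cost is 1-Lipschitz in $\mathcal W_2$, so the optimal values converge. The empirical laws of (block, rescaled row, output label) are tight and have uniformly integrable second moments. Since $\epsilon_n\to0$, each limit point is a minimum-cost labeling. Every limit point of $\mathrm{Err}_n$ therefore lies in $[e_-,e_+]$. $\square$

### Proof of Lemma 6

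Let $\beta=2\pi_{\max}\tau_{\max}^2$. For a center $\zeta=(c,y)$, put

$$U_\zeta=\beta/\pi_\sigma+\tau_\sigma^2\|Z\|^2-\|Y-\zeta\|^2 .$$

We claim that

$$\mathbb E(U_\zeta)_+\le\beta,\quad\text{with strict inequality if }y\ne0. \tag{14}$$

Write $b_\ell=\beta/w_\ell\in[2,2\kappa]$, $t_\ell=\|y\|/\tau_\ell$ and $\rho_\ell=\rho_\ell(c)$. With $Z_0$ standard normal,

$$\mathbb E(U_\zeta)_+=\sum_\ell w_\ell\,\mathbb E\big(b_\ell+2t_\ell Z_0-t_\ell^2-\rho_\ell^2\big)_+ .$$

Let $k$ minimize $\rho_k$, and set

$$\omega_\ell=\frac{t_\ell^2}{b_\ell+t_\ell^2}=\frac{\pi_\ell\|y\|^2}{\beta+\pi_\ell\|y\|^2}.$$

Then $\omega_\ell\le\kappa\,\omega_k$ for all $\ell$.

*The nearest block.* Drop $\rho_k^2$ and use $\mathbb EV_+\le\frac12\big(\mathbb EV+(\mathbb EV^2)^{1/2}\big)$. With $b=b_k$ and $t=t_k$,

$$\mathbb E(b+2tZ_0-t^2)_+\le\frac{b-t^2+\sqrt{(b+t^2)^2-4(b-1)t^2}}2\le b-(b-1)\omega_k .$$

Since $b\ge2$, block $k$ contributes at most $\beta(1-\omega_k/2)$.

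*The other blocks.* For $\ell\ne k$, the hypothesis gives $\rho_\ell^2\ge4\kappa$. So $D:=\rho_\ell^2-b_\ell\ge b_\ell\ge2$. If $y=0$, the block contributes nothing. Otherwise put $z=(t_\ell^2+D)/(2t_\ell)\ge\sqrt D$. With $\phi$ the standard normal density, $\mathbb E(Z_0-z)_+\le\phi(z)/z^2$. Hence

$$\mathbb E(2t_\ell Z_0-t_\ell^2-D)_+\le\frac{4t_\ell^2}{t_\ell^2+D}\,\frac{\phi(z)}z\le2\,\omega_\ell\,e^{\kappa-\rho_\ell^2/2}.$$

Since $w_\ell\le\beta/2$, these blocks together contribute at most

$$\beta\omega_k\,\kappa e^{\kappa}\,\Xi(1)\le\beta\omega_k\,\kappa e^{-\kappa}\le\beta\omega_k/e.$$

As $1/e<1/2$, this proves (14).

Now let $J$ have minimum cost, with centers $\zeta_j=(c_j,y_j)$. Set $\zeta_j=0$ for unused labels. Then

$$K\beta\le K\beta+\operatorname{cost}(\sigma)-\operatorname{cost}(J)=\mathbb EU_{\zeta_J}\le\sum_j\mathbb E(U_{\zeta_j})_+\le K\beta .$$

By the strict inequality in (14), every $y_j$ is zero. Hence $\operatorname{cost}(J)=\operatorname{cost}(\sigma)+\mathbb E\|x_\sigma-c_J\|^2$, so $c_J=x_\sigma$ almost surely. There are $K$ labels and $K$ distinct positions, so $J$ is a relabeling of $\sigma$. $\square$

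### Proof of Lemma 7

Let $(k_0,\ell_0)$ attain the minimum. Start from the centers $(x_k,0)$, and replace $(x_{k_0},0)$ by $(c,te_1)$. Put

$$V=2\tau_\sigma tZ_1-t^2-\|x_\sigma-c\|^2 .$$

The squared distance from $Y$ to the nearest new center is at most

$$\tau_\sigma^2\|Z\|^2-V_++\mathbf 1\{\sigma=k_0\}\|x_{k_0}-x_{\ell_0}\|^2 .$$

Since $\sigma$ has minimum cost, $\mathbb EV_+\le\pi_{k_0}\|x_{k_0}-x_{\ell_0}\|^2$.

For $k\in T$, let $t_k=t/\tau_k\in[R,R+1]$. Then $z=(t_k^2+R^2)/(2t_k)\le R+1/(2R)$. Integrating only over $Z_1\in[R+1/R,\ R+2/R]$ gives

$$\mathbb E[V_+;\,\sigma=k]\ge2w_kt_k\,\mathbb E(Z_1-z)_+\ge\frac{w_k\,\phi(R+2/R)}R\ge\frac{w_k\,e^{-R^2/2}}{140\,R}.$$

Summing over $k\in T$ completes the proof. $\square$
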